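# A Short Regret Analysis of Residual Bootstrap Exploration for Stochastic Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the regret theorem of Wu, Wang, Li and Cheng (2022) for `LinReBoot`. The hypotheses of that theorem force its leading coefficient to exceed $14(n-K)^{3/4}$, after which two second-moment estimates suffice. We keep the published constants, except that one noise parameter needs a square root when it is very small; we show that this correction is unavoidable. The same observation shows that the published bound does not yield the announced $\tilde O(d\sqrt n)$ rate. We prove that rate separately for a fixed number $K$ of arms, and show that its constant must be exponential in $K$.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly chooses among arms whose mean rewards are linear in known features. `LinReBoot` [Wu et al., 2022] explores by adding a randomly weighted average of each arm's residuals to its ridge estimate. The main result of that paper, its Theorem 5.1, is an explicit regret bound, which we call the *source theorem*.

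The published proof uses ten lemmas and five supporting results. They cover confidence ellipsoids, sufficiently explored arms, Gaussian anti-concentration and a Paley–Zygmund argument. **How much of this does the theorem need, and what does it say about the algorithm?**

**Contributions.**

- We prove the source theorem without any of these tools and without its failure probability (Theorem 5.1). The whole proof consists of facts (1) and (2) and Appendix A.
- We identify two limits. As printed, the theorem can fail when the noise parameter $L_2$ is below $1/(49\sqrt{n-K})$, so in that range we prove it with the noise scale corrected (Proposition 6.1). Also, its bound grows faster than $n$, so the rate in the source's Corollary 5.2 does not follow from it (Remark 1).
- We prove that the unmodified algorithm does have regret $O(\sqrt n\log^3 n)$ for fixed $K$ (Theorem 5.2). No such rate holds with polynomial dependence on $K$ (Proposition 6.2).

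**Related Works.** The only earlier proof of the source theorem that we know is the original one, which adapts Kveton et al. [2019a]. Our Lemma 5.2 is the expected-value form of the least-squares recursion of Lai and Wei [1982].

Theorem 5.2 uses the confidence set of Abbasi-Yadkori et al. [2011]. It also uses comparison with an independent optimistic sample, an idea of Abeille and Lazaric [2017]; see also Zanette et al. [2020]. Earlier methods secure enough variance through pseudo-residuals [Wang et al., 2020] or a forced initial phase [Wang et al., 2021]. We show that large bootstrap weights create such a phase on their own.

That an unlucky first reward can trap a bootstrap policy is well known [Vaswani et al., 2018; Kveton et al., 2019b; Wan et al., 2023]. Proposition 6.2 makes this trap work for every weight variance.

**Notations.** Write $\|v\|_A=\sqrt{v^\top Av}$, and let $\|v\|$ be the Euclidean norm. The standard normal distribution function is $\Phi$. The history through round $t$ is $\mathcal F_t$, and $\mathbb E_t,\mathbb P_t$ condition on $\mathcal F_{t-1}$. Throughout, $n>K\ge2$ and $m=n-K$.

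## 2 Stochastic Linear Bandit

**Actions and rewards.** The arms have features $x_1,\dots,x_K\in\mathbb R^d$ and means $\mu_k=x_k^\top\theta$. In round $t$ the agent pulls arm $I_t$, with feature $X_t=x_{I_t}$, and observes $Y_t=X_t^\top\theta+\epsilon_t$.

**Regret.** Arm 1 is the unique best arm, $\Delta_k=\mu_1-\mu_k$, and $R_n=\sum_{t\le n}\mathbb E\Delta_{I_t}$.

**Assumption 1.** $\|\theta\|\le S_2$ and $\|x_k\|\le L$. In particular, $\Delta_k\le 2S_2L$.

**Assumption 2.** There are $L_1,L_2>0$ with $e^{L_1\eta^2}\le\mathbb E_t e^{\eta\epsilon_t}\le e^{L_2\eta^2}$ for all $\eta\ge0$.

The agent's randomization is independent of the noise, so we may also condition on $I_t$. Then

$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1},I_t]=0,\qquad 2L_1\le\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1},I_t]\le2L_2.\tag{1}$$

To see this, let $\eta\downarrow0$. Monotone convergence for $(e^{\eta\epsilon_t}-1)/\eta$ gives the mean. For the nonnegative quotient $(e^{\eta\epsilon_t}-1-\eta\epsilon_t)/\eta^2$, Fatou's lemma gives the upper bound, and dominated convergence then gives the lower bound.

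## 3 Residual Bootstrap Exploration

Let $\mathbf X_t,\mathbf Y_t,\boldsymbol\epsilon_t$ stack the first $t$ features, rewards and noises. Let $s_{k,t}$ count the pulls of arm $k$ through round $t$. Given $\lambda,\sigma_\omega>0$, `LinReBoot` first pulls arms $1,\dots,K$ in order. For $t>K$ it computes

$$V_t=\lambda I+\mathbf X_{t-1}^\top\mathbf X_{t-1},\qquad\hat\theta_t=V_t^{-1}\mathbf X_{t-1}^\top\mathbf Y_{t-1},\qquad\hat\mu_{k,t}=x_k^\top\hat\theta_t,$$

$$RSS_{k,t}=\sum_{u<t:\,I_u=k}(Y_u-\hat\mu_{k,t})^2,\qquad\tau_{k,t}=\frac{\sigma_\omega\sqrt{RSS_{k,t}}}{s_{k,t-1}}.$$

With the source's $N(0,\sigma_\omega^2)$ bootstrap weights, it then pulls an arm maximizing

$$\tilde\mu_{k,t}=\hat\mu_{k,t}+\tau_{k,t}Z_{k,t},$$

where the $Z_{k,t}$ are fresh independent standard normals.

Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of $\mathbf X_K$, with extremes $\sigma_{\min}$ and $\sigma_{\max}$. Put $\ell^2=d\log\big(1+\sum_i\sigma_i^2/(d\lambda)\big)$. For $t>K$,

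$$\|x_k\|_{V_t^{-1}}^2\le\min\{\ell^2,\ 1/s_{k,t-1}\}.\tag{2}$$

Indeed, put $s=s_{k,t-1}\ge1$ and $y=\|x_k\|^2/\lambda\le\sum_i\sigma_i^2/\lambda$. Since $V_t\succeq\lambda I+sx_kx_k^\top$, the left side is at most $y/(1+sy)$. This is at most $1/s$, and also at most $\log(1+y)\le d\log(1+y/d)\le\ell^2$.

**Assumption 3.** Let $z_1^\top$ be the first row of $\mathbf X_KV_{K+1}^{-1}\mathbf X_K^\top\mathbf X_K$. Then $|(x_1-z_1)^\top\theta|\ge S_1>0$.

The source defines the same matrix through a singular value decomposition.

## 4 Optimism Design

**Parameters.** Fix $b,\rho>0$ and $\alpha_k,\beta_k,\gamma,\delta\in(0,1)$. Put $\alpha=\sum_k\alpha_k$, $\beta=\sum_k\beta_k$ and $h=\sqrt{2\log(2/\beta_{\min})}$. Table 1 lists the source's quantities, with $\kappa>0$ standing for its noise scale.

| Notation | Definition |
|---|---|
| $c_1(t,k)$ | $\kappa\sqrt{d\log((1+tL^2/\lambda)/\alpha_k)}+\sqrt\lambda S_2$ |
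| $\zeta_1$ | $\max_kc_1(n,k)\,\ell\sqrt{2m}$ |
| $\zeta_2$ | $\sigma_\omega h\,\ell\sqrt{2m}$ |
| $\zeta_3$ | $2K\sigma_\omega h\sqrt{2L_2}\,(\log n+1)$ |
| $\zeta_4$ | $2S_2L\,(m(\alpha+\beta)+K-1)$ |
| $p$ | $\frac b{\sqrt{2\pi}}\exp(-\frac38\rho\lVert x_1\rVert^2)$ |
| $C_1$ | $1+2/(p-\beta)$ |
| $C_2$ | $\sqrt2\,C_1\big(\kappa\sqrt{r\log(1+\sigma_{\max}^2/\lambda)+2\log(1/\delta)}+\sqrt\lambda S_2\big)$ |
| $A,\ B$ | $\lambda^2S_1^2L_1/(\sigma_{\max}^2+\lambda)^2,\quad\sigma_{\max}^2S_2^2L_2$ |
| $M_1,\ M_2$ | $(e-1)^2e^{8B/A-6},\quad(4B-2A)/A^2$ |
| $W$ | $\sigma_\omega^2(\sigma_{\min}^2+\lambda)\sqrt{M_2^{-1}\log(M_1/(1-\gamma))}$ |

*Table 1: Quantities in the source theorem.*

**Technical conditions.** Put $\rho_t=s_{1,t-1}^{3/2}\,c_1^2(t,1)/W$. The source theorem assumes (its Appendices A.1 and A.6)

$$\rho_t\le\rho,\tag{T1}$$

$$\frac b{\sqrt{2\pi}}e^{-\frac38\rho_t\|x_1\|^2}<\min\Big\{\Phi(-b),\ \frac b{\sqrt{2\pi}}e^{-\frac32b^2}\Big\}.\tag{T2}$$

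The source applies both conditions in every round, inside the expectation defining $R_n$. Accordingly they hold almost surely for all $K<t\le n$. Remark 2 shows that the theorem is false if they are imposed only on the realized trajectory. The source also uses $p-\beta$ as a positive lower bound on a probability, so $p>\beta$ is an implicit hypothesis.

**Noise scale.** The source prints $\kappa=L_2$ and uses it as the sub-Gaussian scale. Under Assumption 2 that scale is $\kappa=\sqrt{2L_2}$. We treat both choices at once.

## 5 Formal Results

### 5.1 Regret Bound for `LinReBoot`

**Theorem 5.1.** *Suppose Assumptions 1–3, (T1), (T2) and $p>\beta$ hold, and $49\kappa^2\sqrt m\ge L_2$. Then*

$$R_n\le C_1\zeta_1+C_2\zeta_2+C_1\zeta_3+\zeta_4.\tag{3}$$

*Proof.* See Appendix A.1. ∎

The condition on $\kappa$ always holds for $\kappa=\sqrt{2L_2}$. For the printed $\kappa=L_2$ it holds whenever $L_2\ge1/(49\sqrt m)$. The source asserts (3) with probability $1-(\delta+\gamma)$, whereas here it holds outright.

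### 5.2 Size of the Leading Coefficient

**Lemma 5.1.** *Under the hypotheses of Theorem 5.1, $p<m^{-3/4}/7$, and hence $C_1>14m^{3/4}$.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** It follows that $C_1\zeta_1\ge14\sqrt{2\lambda}\,S_2\ell\,m^{5/4}$. For a fixed instance and fixed $\lambda$, this eventually exceeds the trivial bound $2S_2Ln$. Moreover, the choice $\beta_k=n^{-1/2}$ in the source's Corollary 5.2 gives $\beta\ge m^{-1/2}>p$, contrary to the hypotheses. A square-root rate therefore needs a different statement, given in Section 5.5.

### 5.3 Control of Sample Error

**Lemma 5.2.** *Under Assumptions 1–2, for $t\le n$,*

$$\mathbb E\|\hat\theta_t-\theta\|_{V_t}^2\le D^2:=\lambda S_2^2+2L_2\,d\log(1+nL^2/\lambda).$$

*Proof.* See Appendix A.3. ∎

### 5.4 Control of Bootstrap Error

**Lemma 5.3.** *Under Assumptions 1–2,*

$$h\sum_{t=K+1}^n\mathbb E\,\tau_{I_t,t}\le\sqrt{m/2}\,\big(\sqrt\lambda S_2\,\zeta_2+\zeta_3\big).$$

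*Proof.* See Appendix A.4. ∎

### 5.5 A Square-Root Rate

**Theorem 5.2.** *Suppose Assumptions 1–2 hold, with the upper bound in Assumption 2 valid for all real $\eta$. There is a constant $C=C(K,L,S_2,L_1,L_2,\lambda)$ such that*

$$R_n\le C\sigma_\omega\sqrt n\log n\qquad\text{whenever }\sigma_\omega\ge C\log^{3/2}n.$$

*In particular, $\sigma_\omega=\log^2n$ gives $R_n=O(\sqrt n\log^3n)$, uniformly in $d$ and in the gaps.*

*Proof.* See Appendix B.1. ∎

The source also uses two-sided sub-Gaussianity, and its corollary also treats $K$ as a constant. In that sense Theorem 5.2 delivers the announced rate. It needs none of Assumption 3, (T1) and (T2).

## 6 Counterexamples

**Proposition 6.1.** *With $\kappa=L_2$, inequality (3) can fail if the condition on $\kappa$ is dropped from Theorem 5.1.*

*Proof.* See Appendix B.2. ∎

**Proposition 6.2.** *For each $K\ge46$ there is an instance satisfying Assumptions 1–3, with symmetric noise, $d=2$, $L=1$, $S_2=2$, $L_1=\frac14$ and $L_2=\frac12$, that has the following property. For all $\lambda,\sigma_\omega>0$ and $K<n\le2^{K-3}$, arm 1 is pulled only once with probability at least $1/8$, and $R_n\ge(n-1)/16$.*

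*Proof.* See Appendix B.3. ∎

Thus the constant in Theorem 5.2 must grow exponentially with $K$.

## 7 Conclusion

The source theorem follows from two second-moment estimates, because its technical conditions make $C_1$ large. A square-root rate for `LinReBoot` holds for a different reason: large weights force early exploration. Under the stated noise assumption, the price is exponential in the number of arms.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- B. Kveton, C. Szepesvári, M. Ghavamzadeh, C. Boutilier. Perturbed-history exploration in stochastic linear bandits. UAI, 2019a.
- B. Kveton et al. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. ICML, 2019b.
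- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.
- S. Vaswani et al. New insights into bootstrapping for bandits. arXiv:1805.09793, 2018.
- R. Wan, H. Wei, B. Kveton, R. Song. Multiplier bootstrap-based exploration. ICML, 2023.
- C.-H. Wang, Y. Yu, B. Hao, G. Cheng. Residual bootstrap exploration for bandit algorithms. arXiv:2002.08436, 2020.
- N. Wang, B. Kveton, M. Karimzadehgan. CORe: Capitalizing on rewards in bandit exploration. arXiv:2103.04387, 2021.
- S. Wu, C.-H. Wang, Y. Li, G. Cheng. Residual bootstrap exploration for stochastic linear bandit. UAI, PMLR 180:2117–2127, 2022. arXiv:2202.11474.
- A. Zanette et al. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020.

## A Proofs of Main Results

### A.1 Proof of Theorem 5.1

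Fix $t>K$. Since $\tilde\mu_{I_t,t}\ge\tilde\mu_{1,t}$,

$$\Delta_{I_t}\le(X_t-x_1)^\top(\hat\theta_t-\theta)+\tau_{I_t,t}Z_{I_t,t}-\tau_{1,t}Z_{1,t}.$$

Integrate over the event $\{\max_k|Z_{k,t}|\le h\}$, whose complement has probability at most $2Ke^{-h^2/2}\le\beta$. The last term integrates to zero by symmetry. The first is at most $2\ell\|\hat\theta_t-\theta\|_{V_t}$ by (2). Lemma 5.2 therefore gives

$$\mathbb E\Delta_{I_t}\le2\ell D+h\,\mathbb E\tau_{I_t,t}+2S_2L\beta.$$

The first $K$ rounds cost at most $2S_2L(K-1)$. Summing and applying Lemma 5.3,

$$R_n\le2m\ell D+\sqrt{m/2}\,\big(\sqrt\lambda S_2\zeta_2+\zeta_3\big)+\zeta_4.$$

By the definition of $D$ and the condition on $\kappa$,

$$2m\ell D\le\sqrt{2m}\,\max\{1,\sqrt{2L_2}/\kappa\}\,\zeta_1\le14m^{3/4}\zeta_1.$$

Now (3) follows from Lemma 5.1 and $C_2\ge\sqrt\lambda S_2C_1$. ∎

### A.2 Proof of Lemma 5.1

We first show that $s_{1,n-1}=m$ with positive probability. By Assumption 3,

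$$\mathbb E[Y_1-\hat\mu_{1,K+1}]=(x_1-z_1)^\top\theta\ne0,$$

so $RSS_{1,K+1}>0$ with positive probability. Whenever $RSS_{1,t}>0$, the index of arm 1 is conditionally a nondegenerate Gaussian, independent of the other indices. The reward is also nondegenerate, by (1). Hence $\{I_t=1,\ Y_t\ne Y_1\}$ has positive conditional probability, and on this event $RSS_{1,t+1}>0$. Induction proves the claim.

On the event $s_{1,n-1}=m$, apply (T1) at $t=n$ and (T2) at $t=K+1$. Since $s_{1,K}=1$ and $c_1(t,1)$ increases in $t$,

$$\rho\|x_1\|^2\ge m^{3/2}\rho_{K+1}\|x_1\|^2>4b^2m^{3/2}.$$

The two ends are deterministic, so the inequality between them holds unconditionally. With $y=bm^{3/4}$,

$$p<m^{-3/4}\,\frac{ye^{-3y^2/2}}{\sqrt{2\pi}}\le\frac{m^{-3/4}}{\sqrt{6\pi e}}<\frac{m^{-3/4}}7.$$

Finally, $C_1>2/p$. ∎

### A.3 Proof of Lemma 5.2

Define $V_t$ and $\hat\theta_t$ by the same formulas for all $t\ge1$. Let $\xi_t=V_t(\hat\theta_t-\theta)$, so that $\xi_1=-\lambda\theta$ and $\xi_{t+1}=\xi_t+\epsilon_tX_t$. The matrix $V_{t+1}\succeq V_t$ is determined by $(\mathcal F_{t-1},I_t)$. Thus (1) gives

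$$\mathbb E\|\xi_{t+1}\|^2_{V_{t+1}^{-1}}\le\mathbb E\|\xi_t\|^2_{V_t^{-1}}+2L_2\,\mathbb E\|X_t\|^2_{V_{t+1}^{-1}}.$$

By the matrix determinant lemma,

$$\|X_t\|^2_{V_{t+1}^{-1}}=1-\frac{\det V_t}{\det V_{t+1}}\le\log\frac{\det V_{t+1}}{\det V_t}.$$

Telescope, using $\|\xi_1\|^2_{V_1^{-1}}\le\lambda S_2^2$ and $V_t\preceq(\lambda+nL^2)I$. ∎

### A.4 Proof of Lemma 5.3

With $\mathbf X=\mathbf X_{t-1}$, the residual vector is

$$\mathbf Y_{t-1}-\mathbf X\hat\theta_t=\lambda\mathbf XV_t^{-1}\theta+(I-\mathbf XV_t^{-1}\mathbf X^\top)\boldsymbol\epsilon_{t-1}.$$

By (2), each entry of the first term has absolute value at most $\lambda\ell\|\theta\|_{V_t^{-1}}\le\ell\sqrt\lambda S_2$. The second term has norm at most $\|\boldsymbol\epsilon_n\|$, because $0\preceq\mathbf XV_t^{-1}\mathbf X^\top\preceq I$. Restricting to the entries of arm $k$ gives

$$\tau_{k,t}\le\sigma_\omega\big(\ell\sqrt\lambda S_2+\|\boldsymbol\epsilon_n\|/s_{k,t-1}\big).$$

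Put $\Lambda=\log n+1$. Each arm contributes a harmonic sum, so

$$\sum_{t=K+1}^n\frac1{s_{I_t,t-1}}\le H:=\min\{m,K\Lambda\}.$$

Also $\mathbb E\|\boldsymbol\epsilon_n\|\le\sqrt{2L_2n}$ by (1), and $nH^2=mH^2+KH^2\le2mK^2\Lambda^2$. Hence

$$\sum_{t=K+1}^n\mathbb E\tau_{I_t,t}\le\sigma_\omega\big(m\ell\sqrt\lambda S_2+2K\Lambda\sqrt{L_2m}\big).$$

Multiplying by $h$ gives the lemma. ∎

## B Proofs of Further Results

Theorem 5.1 does not depend on this appendix or the next.

### B.1 Proof of Theorem 5.2

Implied constants depend only on $K,L,S_2,L_1,L_2,\lambda$.

**Step 1: A good event.** Take $c=C_0\sqrt{\log n}$ for a large constant $C_0$. Let $E_t\in\mathcal F_{t-1}$ be the event that, for all $j\le t$ and all $k$,

$$\|\hat\theta_j-\theta\|_{V_j}\le c,\qquad L_1s_{k,j-1}-c^2\le\sum_{u<j:\,I_u=k}\epsilon_u^2\le c^2s_{k,j-1}.$$

For $t=n$, each of the three bounds fails with probability at most $1/n$:

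- The first follows from Lemma C.1, since $r\le K$ gives $\log\det(V_j/\lambda)\le K\log(1+nL^2/\lambda)$.
- The last follows from $\mathbb P_u(|\epsilon_u|>y)\le2e^{-y^2/(4L_2)}$ and a union bound.
- For the middle one, the same tail bound gives $\mathbb E_u\epsilon_u^4\le64L_2^2$. With $a=L_1/(32L_2^2)$, we get $\mathbb E_ue^{-a\epsilon_u^2}\le1-2aL_1+32a^2L_2^2\le e^{-aL_1}$. So $\exp\big(a\sum_{u\le j:I_u=k}(L_1-\epsilon_u^2)\big)$ is a supermartingale, and Lemma C.2 bounds the failure probability by $Ke^{-ac^2}$.

Work on $E_t$ with $t>K$, and write $s=s_{k,t-1}$. By (2), $|\hat\mu_{k,t}-\mu_k|\le c/\sqrt s$. The residual vector of arm $k$ is therefore within distance $c$ of its noise vector, so

$$\sqrt{L_1s}-2c\le\sqrt{RSS_{k,t}}\le2c\sqrt s.$$

Call the arm *mature* if $s\ge s_0:=\lceil16c^2/L_1\rceil$. Put $q=\lceil2\cdot7^K\log n\rceil$ and $T=K+Ks_0q=O(\log^2n)$. For $C$ large, $\sigma_\omega^2\ge s_0T$. Then on $E_t$,

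$$\tau_{k,t}\le\frac{2c\sigma_\omega}{\sqrt s}\ \text{ for every arm},\qquad\tau_{k,t}\ge2c\sqrt{\frac Ts}\ \text{ for mature arms}.\tag{4}$$

If $T\ge n$, then $R_n\le2S_2LT$ and we are done. So assume $T<n$.

**Step 2: Arm 1 matures by round $T$.** The events

$$G_t=\{Z_{1,t}>0\text{ and }Z_{k,t}<-1\text{ for all }k\ge2\}$$

are independent. Each has probability at least $7^{-K}$, since $\Phi(-1)>1/7$. Split rounds $K+1,\dots,T$ into $Ks_0$ blocks of length $q$. With probability at least $1-1/n$, some $G_t$ occurs in every block.

On $E_t\cap G_t$ with $t\le T$, (4) shows that every mature arm $k\ge2$ satisfies

$$\tilde\mu_{k,t}<\hat\mu_{k,t}-2c<\mu_1-c\le\tilde\mu_{1,t}.$$

So while arm 1 is immature, each block contains a pull of an immature arm. Fewer than $Ks_0$ such pulls are possible after round $K$. Hence, for $T<t\le n$, the event $E_t\cap\{s_{1,t-1}\ge s_0\}$ fails with probability at most $4/n$.

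**Step 3: Regret after round $T$.** On that event, (4) gives $\tau_{1,t}\ge\mu_1-\hat\mu_{1,t}$. Thus $U=\max_k\tilde\mu_{k,t}$ satisfies $\mathbb P_t(U\ge\mu_1)\ge1/7$.

Let $U'$ be the same maximum computed with independent normals $Z'_k$. We have $(\mu_1-U)^+\mathbb I\{U'\ge\mu_1\}\le(U'-U)^+$ and $U-U'\le\tau_{I_t,t}(Z_{I_t,t}-Z'_{I_t})$. Independence and symmetry give

$$\mathbb E_t(\mu_1-U)^+\le7\,\mathbb E_t(U-U')^+\le7\,\mathbb E_t\big[\tau_{I_t,t}(|Z_{I_t,t}|+1)\big].$$

Since $\Delta_{I_t}=(\mu_1-U)+\tau_{I_t,t}Z_{I_t,t}+(\hat\mu_{I_t,t}-\mu_{I_t})$, (4) yields

$$R_n\le2S_2L(T+4)+c\,\mathbb E\sum_{t=T+1}^n\frac{1+16\sigma_\omega(|Z_{I_t,t}|+1)}{\sqrt{s_{I_t,t-1}}}.$$

Finally, $\sum_{t=K+1}^ns_{I_t,t-1}^{-1/2}\le2\sqrt{Kn}$ on every trajectory, and $\mathbb E\max_{k,\,t\le n}|Z_{k,t}|\le\sqrt{2\log(2Kn)}$. ∎

### B.2 Proof of Proposition 6.1

Take $d=1$, $K=2$, $n=5$, and let $\eta\downarrow0$. Set

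$$x_1=1,\quad x_2=-L=-\eta^{-4},\quad\theta=S_2=\eta^7,\quad\lambda=\eta^{-7},\quad\sigma_\omega=\eta^2.$$

Let the noise be i.i.d. $N(0,\eta^4)$, with $L_1=L_2=\eta^4/2$. Take $\alpha_k=\beta_k=\eta$, $b=\gamma=\delta=1/4$, $\rho=6$ and $S_1=|(x_1-z_1)\theta|\sim\eta^8$.

Then $B/A\to\infty$, so $M_2^{-1}\log(M_1/(1-\gamma))\sim2A\sim\eta^{22}$. Hence $W\sim\eta^7\sim c_1^2(t,1)$ and $\rho_t\sim s_{1,t-1}^{3/2}\in[1,3^{3/2}]$. Here (T2) reduces to $\rho_t>1/4$. So (T1), (T2) and $p>\beta$ hold for small $\eta$, and $C_1=O(1)$. The first three terms of (3) are $O(\eta^{7/2}\log(1/\eta))$, so its right side is $(2+o(1))\eta^3$.

In rounds 3, 4 and 5 we have $\hat\mu_{1,t}=O_P(\eta^6)$ and $\tau_{k,t}=O_P(\eta^4)$. Up to $O_P(\eta^3)$, the estimate $\hat\mu_{2,t}$ equals the average past noise of arm 2, which has scale $\eta^2$. So with probability tending to one, arm 2 is pulled exactly as long as the partial sums of its noise stay positive. Since $\Delta_2\sim\eta^3$, Lemma C.3 gives

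$$R_5\sim\Big(1+\frac12+\frac38+\frac5{16}\Big)\eta^3=\frac{35}{16}\eta^3.$$

This exceeds the right side of (3) for small $\eta$. ∎

### B.3 Proof of Proposition 6.2

Take $\theta=(1,\frac12)$, $x_1=(1,0)$, and $x_k=(0,a_k)$ for $k\ge2$, with distinct $a_k\in[\frac12,1]$. Every suboptimal gap is at least $1/2$. Let the noise be i.i.d., an equal mixture of $N(0,1)$ and a random sign. Its moment generating function $\frac12(e^{\eta^2/2}+\cosh\eta)$ lies between $e^{\eta^2/4}$ and $e^{\eta^2/2}$. Assumption 3 holds with $S_1=\lambda/(1+\lambda)$.

Condition on $\epsilon_1=-1$, which has probability $1/4$. Then $Y_1=0$, so the index of arm 1 equals $0$ until it is pulled again. A second pull requires one of two events.

*First event: in some round, $Z_{k,t}<0$ for all $k\ge2$.* This has probability at most $n2^{1-K}\le1/4$.

*Second event: the second coordinate of $\hat\theta_t$ is nonpositive for some $t>K$.* Put $\nu_u=\mu_{I_u}\mathbb I\{I_u\ne1\}$. The event says that $\sum_{u<t}\nu_u(\nu_u+\epsilon_u)\le0$. The supermartingale $\exp\big(-\sum_{u<t}(\nu_u\epsilon_u+\nu_u^2/2)\big)$ is then at least $\exp(\sum_{u<t}\nu_u^2/2)\ge e^{(K-1)/32}>4$. By Lemma C.2, this has probability at most $1/4$.

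So arm 1 is pulled only once with probability at least $\frac14\cdot\frac12$, and the regret is then at least $(n-1)/2$. ∎

**Remark 2.** In this instance take $n=2^{K-3}$, $\lambda=1$, $\alpha_k=\beta_k=n^{-1/2}$, $\gamma=\delta=1/20$, $b=1/4$ and $\rho=4$. Choose $\sigma_\omega$ so that $W=c_1^2(K+1,1)$. Since $M_1\ge e$ and $M_2=O(K^5)$, this $\sigma_\omega$ is at most polylogarithmic in $n$. For large $K$ and either choice of $\kappa$, we have $p>\beta$, and the right side of (3) is $\tilde O(\sqrt n)$.

When arm 1 is pulled only once, $1\le\rho_t\le4$, so (T1) and (T2) hold along the whole trajectory. Yet the regret is linear, and this happens with probability at least $1/8>\delta+\gamma$.

## C Supporting Lemmas

**Lemma C.1** [Abbasi-Yadkori et al., 2011, Theorem 2]. *Suppose $\|\theta\|\le S_2$ and $\mathbb E[e^{\eta\epsilon_t}\mid\mathcal F_{t-1},I_t]\le e^{L_2\eta^2}$ for all real $\eta$. With probability at least $1-\delta$, for all $t$,*

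$$\|\hat\theta_t-\theta\|_{V_t}\le\sqrt{2L_2\big(\log\det(V_t/\lambda)+2\log(1/\delta)\big)}+\sqrt\lambda S_2.$$

**Lemma C.2** (Ville's inequality). *A nonnegative supermartingale starting at $1$ ever reaches $y>0$ with probability at most $1/y$.*

**Lemma C.3** (Sparre Andersen; see Feller [1971, Chapter XII]). *For i.i.d. steps with a symmetric continuous law, the first $j$ partial sums are all positive with probability $\binom{2j}{j}4^{-j}$.*
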